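# A SHARP EXPONENTIAL INEQUALITY FOR LINEAR RANK STATISTICS

Claude

*Autonomous unpublished manuscript*

Linear rank statistics with monotone scores are shown to satisfy a sub-Gaussian inequality, with the best possible constant, for independent observations with arbitrary distributions. For Hájek's absolutely continuous, square integrable scores, the inequality gives logarithmic moderate deviations in the whole range $o(n^{1/2})$ when the variance is of order $n$. For the same scores it gives a two-sample law of the iterated logarithm under every fixed continuous alternative, provided the sample sizes are proportional to within $n^{1/2}$ times a power of $\log n$. This proviso cannot be relaxed.

*AMS subject classifications.* Primary 60E15, 62G20; Secondary 60F10, 60F15.

*Key words and phrases.* Inequalities, linear rank statistics, coupling, moderate deviations, law of the iterated logarithm.

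**1. Introduction.** Let $X_1,\dots,X_n$ be independent rv's with arbitrary df's $F_1,\dots,F_n$, and let $R_i$ be the rank of $X_i$, ties being broken by index. Constants $c_1,\dots,c_n$ and scores $a(1),\dots,a(n)$ determine the linear rank statistic
$$S=\sum_{i=1}^n c_i\,a(R_i).$$
We write $S_n(\phi)$, or $S_n$, when $a(k)=\phi(k/(n+1))$. For a rv $U$ put $\bar U=U-EU$, and let $\|\phi\|$ be the norm in $L_2(0,1)$. Hájek's class $\mathscr H$ consists of all differences of two nondecreasing, square integrable, locally absolutely continuous functions on $(0,1)$.

Since the work of Chernoff and Savage [2] and Pyke and Shorack [9], the behavior of $S_n$ under alternatives has been a main reason for studying the empirical process divided by a weight $q$. Wellner [13] bounded the tail of the weighted supremum, for every $n$, by means of a single sum with variance $\int q^{-2}$. He deduced a law of the iterated logarithm under a $2+\delta$ moment condition, and contrasted this with the second moments that suffice in Strassen's theorem [12].

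For rank statistics, second moments are out of reach of this method. Integration by parts requires $\int q\,|d\phi|<\infty$, and each weight in [13] exceeds a multiple of $[t(1-t)]^{1/2}$. This excludes members of $\mathscr H$ such as $t^{-1/2}/\log(e^2/t)$. Hájek [5] proved asymptotic normality for all of $\mathscr H$ by means of a variance inequality, but that inequality gives only Chebyshev bounds for the tails.

We prove an exponential inequality for $S$ itself. By Theorem 1, for monotone scores with average $\alpha$, and for any $F_1,\dots,F_n$,
$$P(S-ES\ge x)\le e^{-x^2/(2v)},\qquad v=(\max c_i-\min c_i)^2\sum_{k=1}^n (a(k)-\alpha)^2. \tag{1}$$
The constant in the exponent is best possible. Corollary 1 replaces the constant 21 in Hájek's inequality by its optimal value 4.

The remaining results concern $\phi\in\mathscr H$, with $S_n$ centered at its mean as in [5]. Theorem 2 extends Hájek's normal approximation, on the logarithmic scale, to the whole range of moderate deviations. Theorem 3 is the two-sample law of the iterated logarithm for continuous df's, when the first sample has size $pn+O(n^{1/2}(\log n)^\gamma)$. Theorem 4 shows that the law can fail if the power of $\log n$ is replaced by any nondecreasing sequence not bounded by such a power. Thus convergence of the sampling fraction, which is enough for asymptotic normality, is not enough for the law of the iterated logarithm.

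**2. The inequality.** Two lemmas are needed. The first refines Marton's transportation inequality [7] (see also [1], Chapter 8) and uses her coupling. The second is combinatorial.

Let $f$ be a bounded Borel function on $\mathbb R^n$, let $\mu=F_1\times\dots\times F_n$, and let $\nu$ be the probability measure whose $\mu$-density is proportional to $e^f$. Fix an order in which the indices are to be visited, and write $j\prec i$ if $j$ comes before $i$. Under $\nu$, the $i$th coordinate has a conditional density $w_i$ with respect to $F_i$, given the earlier coordinates. It is obtained by integrating $e^f$ over the later coordinates and normalizing.

Construct pairs $(X_i,Y_i)$ in this order, computing $w_i$ from the earlier $Y_j$'s. Given the earlier pairs, the law of $(X_i,Y_i)$ puts the measure $(1\wedge w_i)\,dF_i$ on the diagonal. The remaining mass is spread in proportion to
$$(1-w_i(x))^+\,(w_i(y)-1)^+\,dF_i(x)\,dF_i(y).$$
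Then $X$ has law $\mu$ and $Y$ has law $\nu$. If $f$ is nondecreasing in its $i$th argument, so is $w_i$, and hence $X_i\le Y_i$. If $f$ is nonincreasing in that argument, then $X_i\ge Y_i$. Put $\delta_i=1_{[X_i\ne Y_i]}$.

LEMMA 1. *Let $g_i$ be a bounded function of $X$ and $(Y_j:j\prec i)$, and let $h_i$ be a bounded function of $Y$ and $(X_j:j\neq i)$. If $f(Y)-f(X)\le\sum_i\delta_i(g_i+h_i)$, then*
$$\log Ee^{f(X)-Ef(X)}\le \tfrac12E\sum_{i}\left\{(1-\tfrac13\delta_i)g_i^2+(1-\tfrac23\delta_i)h_i^2\right\}. \tag{2}$$

PROOF. Let $\Phi(w)=w\log w-w+1$. Since $d\nu/d\mu=\prod w_i$ and $\int w_i\,dF_i=1$,
$$Ef(Y)-\log Ee^{f(X)}=\int\log\frac{d\nu}{d\mu}\,d\nu=\sum_iE\int\Phi(w_i)\,dF_i. \tag{3}$$
We use the bound $\Phi(w)\ge 3(w-1)^2/(2w+4)$, familiar from proofs of Pinsker's inequality. It holds because $(2w+4)\Phi(w)-3(w-1)^2$ is convex and vanishes, with its derivative, at $w=1$.

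The $X_j$'s visited after $i$ are independent of all pairs up to and including the $i$th. Therefore, with $w=w_i(X_i)$, the conditional mean of $\delta_i$ given $X$ and $(Y_j:j\prec i)$ is $s=(1-w)^+$. Moreover
$$sg_i-\tfrac12(1-\tfrac13s)g_i^2\le\frac{s^2}{2(1-s/3)}\le\Phi(w)1_{[w<1]}.$$

The law used for each pair depends on the past only through the $Y_j$'s, so the $X_j$'s are conditionally independent given $Y$. Therefore, with $w=w_i(Y_i)$, the conditional mean of $\delta_i$ given $Y$ and $(X_j:j\ne i)$ is $s=(1-1/w)^+$. Moreover
$$sh_i-\tfrac12(1-\tfrac23s)h_i^2\le\frac{s^2}{2(1-2s/3)}\le\frac{\Phi(w)}{w}1_{[w>1]}.$$

The expectations of the right sides of these two displays add up to $E\int\Phi(w_i)\,dF_i$. Hence $Ef(Y)-Ef(X)$ is at most the sum of the right sides of (2) and (3). Subtracting (3) gives (2). □

Now split $\{1,\dots,n\}$ into sets $A$ and $B$. Let $R_i(x)$ be the rank of $x_i$ in $x\in\mathbb R^n$. For $b(1)\ge\dots\ge b(n)\ge0$ set
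$$T_b(x)=\sum_{i\in A}b(R_i(x)).$$

LEMMA 2. *$T_b$ is nonincreasing in $x_i$ for $i\in A$ and nondecreasing in $x_i$ for $i\in B$. Suppose that $x_i\le y_i$ on $A$ and $x_i\ge y_i$ on $B$. Put $z_i=x_i\wedge y_i$ and $\delta_i=1_{[x_i\ne y_i]}$. Then*
$$0\le T_b(x)-T_b(z)\le\sum_{i\in B}\delta_i\,b(R_i(z)), \tag{4}$$
$$0\le T_b(z)-T_b(y)\le\sum_{i\in A}\delta_i\,b(R_i(z)). \tag{5}$$

PROOF. By linearity we may take $b(k)=1_{[k\le m]}$. Then $T_b(x)=|A\cap L(x)|$, where $L(x)=\{i:R_i(x)\le m\}$. Raising $x_i$ either leaves $L(x)$ unchanged or replaces $i$ by another index. This proves the monotonicity, and with it the lower bounds.

If $\delta_i=0$, then $R_i(z)\ge R_i(x)$ and $R_i(z)\ge R_i(y)$. So each $i\in L(z)$ with $\delta_i=0$ lies in both $L(x)$ and $L(y)$. The upper bounds follow, since
$$T_b(x)-T_b(z)=|B\cap L(z)|-|B\cap L(x)|,\qquad T_b(z)-T_b(y)=|A\cap L(z)|-|A\cap L(y)|.\quad\square$$

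THEOREM 1. *Let $X_1,\dots,X_n$ be independent, let the scores be monotone, and define $v$ as in* (1). *Then for all real $\lambda$*
$$Ee^{\lambda(S-ES)}\le e^{\lambda^2v/2}. \tag{6}$$
*Consequently, for $x>0$, each of $P(S-ES\ge x)$ and $P(S-ES\le-x)$ is at most $e^{-x^2/(2v)}$.*

PROOF. Adding a constant to all the $c_i$, or to all the scores, does not change $\bar S$. Constant factors of either sign may be moved between $\lambda$, $c$ and $a$. It therefore suffices to prove
$$\log Ee^{\bar S}\le\tfrac12\sum_k a(k)^2 \tag{7}$$
for $c\in[0,1]^n$ and nondecreasing $a$. The left side is convex in $c$, so we may assume that $c_i=1$ on a set $A$ and $c_i=0$ on its complement $B$.

Put $b=\max(-a,0)$, $b'=\max(a,0)$ and $T'(x)=\sum_{i\in B}b'(R_i(x))$. Then
$$S=\sum_k b'(k)-T_b-T'.$$
Here $T'$ is a statistic of the kind in Lemma 2, with the ranking reversed and with $A$ and $B$ interchanged. Thus $S$ is nondecreasing in the coordinates in $A$ and nonincreasing in those in $B$. The coupling $(X,Y)$ for $f=S$ therefore satisfies the hypothesis of Lemma 2. We use it twice, once visiting all of $B$ first and once visiting all of $A$ first.

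Consider $T_b$. The vector $Z=X\wedge Y$ equals $X$ on $A$ and $Y$ on $B$. Define $h_i=b(R_i(Z))$ for $i\in B$. For $i\in A$ define
$$g_i=\begin{cases}b(R_i(Z))&\text{if $B$ is visited first,}\\ b(R_i(X))&\text{if $A$ is visited first.}\end{cases}$$
These functions depend only on the variables permitted in Lemma 1. Since $R_i(X)\le R_i(Z)$ for $i\in A$, (4) and (5) give in both cases
$$T_b(X)-T_b(Y)\le\sum_A\delta_ig_i+\sum_B\delta_ih_i.$$
Set
$$W=\sum_A(1-\tfrac13\delta_i)g_i^2+\sum_B(1-\tfrac23\delta_i)h_i^2,\qquad Q=T_{b^2}(X)-T_{b^2}(Y).$$
We bound $W$ by applying Lemma 2 to the scores $b^2$. If $B$ is visited first,
$$W\le\sum_kb(k)^2-\tfrac13\sum_i\delta_i\,b(R_i(Z))^2\le\sum_kb(k)^2-\tfrac13Q.$$
If $A$ is visited first,
$$\begin{aligned}W&\le T_{b^2}(X)+\sum_kb(k)^2-T_{b^2}(Z)-\tfrac23\sum_B\delta_i\,b(R_i(Z))^2\\&\le\sum_kb(k)^2+\tfrac13\{T_{b^2}(X)-T_{b^2}(Z)\}\le\sum_kb(k)^2+\tfrac13Q.\end{aligned}$$

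Treat $T'$ in the mirror-image way, with $X\vee Y$ in place of $Z$. This defines the remaining functions, namely $h_i$ for $i\in A$ and $g_i$ for $i\in B$, together with quantities $W'$ and $Q'$. It gives
$$T'(X)-T'(Y)\le\sum_B\delta_ig_i+\sum_A\delta_ih_i,\qquad W'\le\sum_kb'(k)^2\pm\tfrac13Q',$$
where the plus sign now holds when $B$ is visited first, and the minus sign when $A$ is.

Lemma 1 applies for each visiting order, and $b^2+b'^2=a^2$. We obtain the two bounds
$$\log Ee^{\bar S}\le\tfrac12\sum_ka(k)^2+\tfrac16(EQ'-EQ),\qquad \log Ee^{\bar S}\le\tfrac12\sum_ka(k)^2+\tfrac16(EQ-EQ').$$
But $EQ=\int T_{b^2}\,d(\mu-\nu)$ does not depend on the visiting order, and neither does $EQ'$. The average of the two bounds is therefore (7). The tail bounds follow from (6) by Markov's inequality. □

REMARK 1. The theorem is sharp even for two samples of equal size $m$. Let the first sample be uniform on $(2,3)$ with probability $\theta$ and uniform on $(0,1)$ otherwise. Let the second be uniform on $(1,2)$. Let $S$ count the members of the first sample among the $r$ largest observations, where $r\le m$. Then $v\le r$, and $S=r\wedge\xi$ with $\xi$ binomial $(m,\theta)$.

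Take $m=r^2$ and $m\theta=r-r^{2/3}$, and let $r\to\infty$. Since $P(S=\xi)\to1$ and $|S-m\theta|\le|\xi-m\theta|$, the variable $r^{-1/2}\bar S$ is asymptotically standard normal and its variance tends to 1. Hence $v$ cannot be multiplied by a constant less than 1 in (1) or (6), even if a constant factor is allowed in front of the exponential.

For monotone scores and continuous df's, Hájek [5] proved
$$\operatorname{Var}S\le21\max_i(c_i-c^*)^2\sum_k(a(k)-\alpha)^2, \tag{8}$$
where $c^*$ is the average of the $c_i$. The bounded differences inequality [8] states that if a function $U$ of at most $n$ independent rv's changes by at most $d$ when any one of them is changed, then
$$Ee^{\lambda\bar U}\le e^{nd^2\lambda^2/8}. \tag{9}$$
For $S$ this gives (6) with $\sum(a(k)-\alpha)^2$ replaced by $n(a(n)-a(1))^2/4$. The latter is never smaller, and for normal scores it is larger by a factor asymptotic to $2\log n$. The following corollaries sharpen (8) and put (6) in the form used below.

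COROLLARY 1. *For monotone scores, $\operatorname{Var}S\le v$. The best constant in* (8) *is* 4.

PROOF. Let $\lambda\to0$ in (6). We have $\max c_i-\min c_i\le2\max|c_i-c^*|$, with equality in the example of Remark 1. □

COROLLARY 2. *If $\psi$ is monotone and square integrable and $0\le c_i\le1$, then*
$$\log Ee^{\lambda\bar S_n(\psi)}\le\tfrac12(n+1)\|\psi\|^2\lambda^2. \tag{10}$$

PROOF. Bound $\psi(k/(n+1))^2$ by the average of $\psi^2$ over the adjacent interval of length $1/(n+1)$ on the side where $|\psi|$ increases. These intervals can be taken disjoint, so $v\le(n+1)\|\psi\|^2$. □

**3. Moderate deviations for $S_n$.** Throughout this section $0\le c_i\le1$. Hájek [5] showed that, for $\phi\in\mathscr H$ and continuous df's, $\bar S_n/(\operatorname{Var}S_n)^{1/2}$ is asymptotically standard normal whenever $\operatorname{Var}S_n$ is of order $n$. Seoh, Ralescu and Puri [10] proved a Cramér type theorem under alternatives for smooth scores. Our conclusion is on the coarser logarithmic scale, but it needs nothing beyond Hájek's conditions.

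We follow Hájek in reducing to polynomial scores. Lemma 3 is his approximation lemma, and (10) takes the place of (8).

LEMMA 3. *For $\phi\in\mathscr H$ and $\varepsilon>0$ one can write $\phi=\phi_0+\psi_1-\psi_2$, where $\phi_0$ is a polynomial and $\psi_1,\psi_2$ are nondecreasing members of $\mathscr H$ with $\|\psi_j\|\le\varepsilon$.*

PROOF. We may assume that $\phi$ is nondecreasing. Let $\phi_\theta(t)=\phi((t\vee\theta)\wedge(1-\theta))$. Then $\phi-\phi_\theta$ is nondecreasing and has small norm for small $\theta$. Choose a polynomial $P$ close to $\phi_\theta'$ in $L_1$. The indefinite integrals of the positive and negative parts of $\phi_\theta'-P$ are nondecreasing and uniformly small. □

LEMMA 4. *Let $\phi$ be a polynomial, and put $\kappa=1+4\sup_{[0,1]}|\phi'|+\sup_{[0,1]}|\phi''|$ and $\ell_i(x)=E(\bar S_n\mid X_i=x)$. Then $|\ell_i|\le\kappa$, and $\Delta=\bar S_n-\sum\ell_i(X_i)$ satisfies*
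$$Ee^{\lambda\Delta}\le e^{\kappa^2\lambda^2}\qquad\text{for }|\lambda|\le1/(2\kappa).$$

PROOF. Changing one observation changes every other rank by at most 1. So it changes $S_n$ by at most $2\sup|\phi'|$, which bounds $\ell_i$.

Consider next a mixed second difference of $S_n$ in the coordinates $i\ne j$. The terms with index $i$ or $j$ contribute at most $2\sup|\phi'|/n$ each. Every other term contributes at most $\sup|\phi''|/n^2$. The total is at most $\kappa/n$.

Now $\Delta$ is the sum of the martingale differences
$$\Delta_i=E(S_n\mid X_1,\dots,X_i)-E(S_n\mid X_1,\dots,X_{i-1})-\ell_i(X_i).$$
For fixed $X_i$, the difference $\Delta_i$ is a function of $X_1,\dots,X_{i-1}$ with mean zero, and each of these variables changes it by at most $\kappa/n$. Hence $|\Delta_i|\le\kappa$, and $Ee^{s\Delta_i}\le e^{s^2\kappa^2/(8n)}$ by (9). Averaging over a centered normal $s$ with variance $8n\lambda^2$ gives
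$$Ee^{4n\lambda^2\Delta_i^2}\le(1-2\kappa^2\lambda^2)^{-1/2}\le e^{2\kappa^2\lambda^2}.$$

Let $v_i=E(\Delta_i^2\mid X_1,\dots,X_{i-1})$. Since $e^u\le1+u+u^2$ for $|u|\le1$, successive conditioning gives $E\exp(2\lambda\Delta-4\lambda^2\sum v_i)\le1$. By the Cauchy–Schwarz and Jensen inequalities,
$$(Ee^{\lambda\Delta})^2\le Ee^{4\lambda^2\sum v_i}\le\max_iEe^{4n\lambda^2\Delta_i^2}\le e^{2\kappa^2\lambda^2}.\quad\square$$

THEOREM 2. *Let $\phi\in\mathscr H$. For each $\varepsilon>0$ there is an $\eta>0$, depending only on $\phi$ and $\varepsilon$, such that*
$$\left|\log Ee^{\lambda\bar S_n}-\tfrac12\lambda^2\operatorname{Var}S_n\right|\le\varepsilon n\lambda^2 \tag{11}$$
*for all $n\ge1/\eta$, all $|\lambda|\le\eta$, all $F_1,\dots,F_n$ and all $c\in[0,1]^n$.*

*In particular, let the $F_i$ and $c_i$ vary with $n$ in any way such that $\liminf n^{-1}\operatorname{Var}S_n>0$. If $x_n\to\infty$ and $x_n=o(n^{1/2})$, then*
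$$x_n^{-2}\log P\left(\bar S_n\ge x_n(\operatorname{Var}S_n)^{1/2}\right)\to-\tfrac12. \tag{12}$$

PROOF. Write $\Lambda_U(\lambda)=\log Ee^{\lambda U}$, and let $C$ denote constants depending only on $\phi$. Take $\varepsilon<\frac12$ and decompose $\phi$ by Lemma 3. Apply Lemma 4 to $\phi_0$. Then $\bar S_n=L+\rho$, where
$$L=\sum\ell_i(X_i),\qquad\rho=\Delta+\bar S_n(\psi_1)-\bar S_n(\psi_2).$$
By Hölder's inequality, Lemma 4 and (10), for $|\lambda|\le1/(6\kappa)$ and large $n$,
$$\Lambda_\rho(\lambda)\le3\lambda^2\{\kappa^2+(n+1)\varepsilon^2\}\le4\varepsilon^2n\lambda^2.$$
In particular $\operatorname{Var}\rho\le8\varepsilon^2n$. Since $\operatorname{Var}S_n\le Cn$ by (10), it follows that $|\operatorname{Var}L-\operatorname{Var}S_n|\le C\varepsilon n$.

The summands of $L$ are independent, centered and bounded by $\kappa$, so Taylor's formula gives
$$|\Lambda_L(\lambda)-\tfrac12\lambda^2\operatorname{Var}L|\le2n\kappa^3|\lambda|^3.$$
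Two more applications of Hölder's inequality give
$$\Lambda_{L+\rho}(\lambda)\le(1-\varepsilon)\Lambda_L\Big(\frac{\lambda}{1-\varepsilon}\Big)+\varepsilon\Lambda_\rho\Big(\frac\lambda\varepsilon\Big),$$
$$\Lambda_L((1-\varepsilon)\lambda)\le(1-\varepsilon)\Lambda_{L+\rho}(\lambda)+\varepsilon\Lambda_\rho\Big(-\frac{(1-\varepsilon)\lambda}{\varepsilon}\Big).$$
For $|\lambda|\le\varepsilon/(6\kappa^3)$ and large $n$, these bounds yield (11) with $C\varepsilon$ in place of $\varepsilon$, which suffices.

For (12), put $Z_n=\bar S_n/(\operatorname{Var}S_n)^{1/2}$. By (11), $x_n^{-2}\log Ee^{tx_nZ_n}\to t^2/2$ for every real $t$. By the Gärtner–Ellis theorem ([3], Theorem 2.3.6), $Z_n/x_n$ then obeys the large deviation principle with speed $x_n^2$ and rate function $z^2/2$. □

REMARK 2. Taking $\lambda=t/(\operatorname{Var}S_n)^{1/2}$ in (11) recovers Hájek's theorem. The sum of independent rv's by which he approximates $S_n$ need have no moment beyond the second, so (12) cannot be transferred from that sum. In this respect rank statistics behave like the self-normalized sums of Shao [11].

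**4. A law of the iterated logarithm for $S_n$.** Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ now be independent i.i.d. sequences with continuous df's $F$ and $G$. An *allocation* is a nonrandom sequence with $m_0=0$ and $m_{n+1}-m_n\in\{0,1\}$. The first $n$ observations are $X_1,\dots,X_{m_n}$ and $Y_1,\dots,Y_{n-m_n}$. The statistic $S_n(\phi)$ has $c_i=1$ for the $X$'s and $c_i=0$ for the $Y$'s. Our condition on the allocation is that, for some $0<p<1$ and $\gamma\ge0$,
$$m_n=pn+O(n^{1/2}(\log n)^\gamma). \tag{13}$$
It holds for alternate sampling, and for almost every allocation produced by tossing a coin.

Lai [6] proved a law of the iterated logarithm under conditions of Chernoff–Savage type, which require two derivatives of $\phi$ and imply $\int|\phi|^{2+\delta}<\infty$. We obtain it for all of $\mathscr H$.

Put $\beta_n=(2n\log\log n)^{1/2}$ and $H=pF+(1-p)G$. Define $g$ and $h$ by
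$$dg=(1-p)\,\phi'(H)\,dG,\qquad dh=-p\,\phi'(H)\,dF,\qquad Eg(X_1)=Eh(Y_1)=0,$$
and set
$$L_n(\phi)=\sum_{i\le m_n}g(X_i)+\sum_{j\le n-m_n}h(Y_j),\qquad\sigma^2(\phi)=pEg(X_1)^2+(1-p)Eh(Y_1)^2.$$
For monotone $\phi\in\mathscr H$, the increments of $g$ and $h$ are dominated by those of $\phi(H)$, so $\sigma(\phi)\le\|\phi\|$. By linearity the definitions make sense throughout $\mathscr H$.

Strassen's invariance principle [12] approximates partial sums of centered i.i.d. rv's of finite variance by a Brownian motion, with error $o(\beta_n)$ a.s. Apply it to each of the two sums in $L_n$. By (13), the times $m_n$ and $n-m_n$ in the two independent Brownian motions may be replaced by $pn$ and $(1-p)n$. Hence
$$L_n(\phi)/\beta_n\ \text{ has limit set }\ [-\sigma(\phi),\sigma(\phi)]\quad\text{a.s.} \tag{14}$$

We also need some counts. Among the first $n$ observations, let $A_n(x)$ and $B_n(x)$ be the numbers of $X$'s and $Y$'s not exceeding $x$. Let $r_n(t)=\lfloor(n+1)t\rfloor$, and let $D_n(t)$ be the number of $X$'s among the $r_n(t)$ smallest observations. If $\psi(t)=\pi[t,1)$ for a measure $\pi$, then
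$$S_n(\psi)=\int D_n(t)\,\pi(dt). \tag{15}$$
For every $x$, comparison of the $r_n(t)$ smallest observations with those not exceeding $x$ gives
$$\max\{|D_n(t)-A_n(x)|,\ |D_n(t)-r_n(t)+B_n(x)|\}\le|r_n(t)-A_n(x)-B_n(x)|. \tag{16}$$

LEMMA 5. *Assume* (13), *and let $\psi$ be monotone, continuous and square integrable. Then $\limsup|\bar S_n(\psi)|/\beta_n\le C_\gamma\|\psi\|$ a.s., where $C_\gamma$ depends only on $\gamma$.*

PROOF. Split $\psi$ into its positive and negative parts, reflect the real line for one of them, and subtract a constant. This reduces us to $\psi(t)=\pi[t,1)$. Below, $C$ denotes constants depending only on those in (13), and $\|\cdot\|_4$ is the norm in $L_4(P)$.

Let $N$ be a large power of 2, and put $\varepsilon=(\log N)^{-2\gamma-8}$ and $\tau=1/(2N)$. Group the integers $n\in[N,2N)$ into cells according to the integer parts of $n/(\varepsilon N)$ and $(m_n-pn)/(\varepsilon N)^{1/2}$. The number of cells is at most
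$$C\varepsilon^{-3/2}(\log N)^\gamma=C(\log N)^{4\gamma+12}.$$
Let $n_0$ denote the least element of a cell. By (10),
$$P\left(\bar S_{n_0}^2>4(4\gamma+14)\|\psi\|^2N\log\log N\right)\le2(\log N)^{-4\gamma-14}.$$
These probabilities are summable over all cells and all $N$. By the Borel–Cantelli lemma, it remains to show that a.s. the oscillation of $\bar S_n$ within cells is $O(N^{1/2})$.

Fix a cell and $t\in[\tau,1)$. Let $r=r_{n_0}(t)$, and let $u$ be the $r$th smallest of the first $n_0$ observations, with $u=-\infty$ if $r=0$. We claim that
$$\|H(u)\|_4\le Ct,\qquad\|H(u)-t\|_4\le C(t/N)^{1/2}(\log N)^\gamma. \tag{17}$$
Let $H_0$ be the average df of these $n_0$ observations. The number of them at which $H_0\le s$ is a sum of independent indicators with mean $n_0s$. For $r\ge1$, Chernoff's bounds therefore give
$$P(|n_0H_0(u)-r|>yr^{1/2})\le2e^{-y^2/(2+2y)}.$$
For $r=0$ we have $H_0(u)=0$. As $|r-n_0t|\le1\le2Nt$, in both cases $\|H_0(u)-t\|_4\le C(t/N)^{1/2}\le Ct$. Finally $|H-H_0|\le CN^{-1/2}(\log N)^\gamma H_0$, and (17) follows.

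Choose $x$ with $H(x)=t$. For $n$ in the cell put $d=n-n_0$ and
$$\xi_n=A_n(u)-A_{n_0}(u)-dpF(x),\qquad\eta_n=B_n(u)-B_{n_0}(u)-d(1-p)G(x).$$
Since $A_{n_0}(u)=D_{n_0}(t)$ and $A_{n_0}(u)+B_{n_0}(u)=r$, (16) at the point $u$ gives
$$|D_n(t)-D_{n_0}(t)-dpF(x)|\le1+2|\xi_n|+|\eta_n|. \tag{18}$$
With $m=m_n-m_{n_0}$, write
$$\xi_n=\{A_n(u)-A_{n_0}(u)-mF(u)\}+(m-pd)F(u)+dp\{F(u)-F(x)\}.$$
Throughout the cell, the last two terms are bounded in absolute value by $(\varepsilon N)^{1/2}H(u)/p$ and $\varepsilon N|H(u)-t|$. By (17), both bounds have $L_4$ norm at most $C(\varepsilon Nt)^{1/2}$.

Given $u$, the first term is a centered Bernoulli walk whose expected total number of successes is at most $s=\varepsilon NF(u)$. Let $M$ be its largest absolute value. Then
$$E\{((M-1)^+)^4\mid u\}\le Cs^2.$$
For $s\ge1$ this follows from Doob's inequality and the fourth moment of the binomial law. For $s<1$, $M$ is at most the larger of 1 and the total number of successes, so the left side is at most $\sum_{j\ge2}j^4s^j/j!$. By (17), $\|(M-1)^+\|_4\le C(\varepsilon Nt)^{1/2}$.

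The same estimates hold for $\eta_n$. So the maximum over the cell of the left side of (18) is at most $4+\zeta(t)$, where $\zeta(t)\ge0$ and $\|\zeta(t)\|_4\le C(\varepsilon Nt)^{1/2}$.

Now integrate over $[\tau,1)$, using (15) and the fact that $D_n(t)=0$ for $t<\tau$. We have $\psi(\tau)\le\tau^{-1/2}\|\psi\|$, and
$$\int_{[\tau,1)}t^{1/2}\,\pi(dt)=\tau^{1/2}\psi(\tau)+\int_\tau^1\frac{\psi(t)}{2t^{1/2}}\,dt\le C\|\psi\|(\log N)^{1/2}.$$
Thus $Z=\int_{[\tau,1)}\zeta\,d\pi$ satisfies $\|Z\|_4\le C\|\psi\|(\varepsilon N\log N)^{1/2}$. Because $dpF(x)$ is not random,
$$\max_{n\text{ in the cell}}|\bar S_n-\bar S_{n_0}|\le8\psi(\tau)+Z+EZ.$$
The probability that $Z>\|\psi\|N^{1/2}$ for some cell is at most
$$C\varepsilon^{-3/2}(\log N)^\gamma(\varepsilon\log N)^2=C(\log N)^{-2}.$$
This is summable over the powers of 2, and the proof is complete. □

THEOREM 3. *Let $F$ and $G$ be continuous, let $\phi\in\mathscr H$, and assume* (13). *Then with probability one*
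$$S_n(\phi)-ES_n(\phi)=L_n(\phi)+o(\beta_n), \tag{19}$$
*and the sequence $(S_n-ES_n)/\beta_n$ is bounded with limit set $[-\sigma(\phi),\sigma(\phi)]$.*

PROOF. First let $\phi$ be a polynomial. Put $g_n(x)=E(\bar S_n\mid X_1=x)$ and $h_n(y)=E(\bar S_n\mid Y_1=y)$. By Lemma 4 and the Borel–Cantelli lemma,
$$\bar S_n=\sum_{i\le m_n}g_n(X_i)+\sum_{j\le n-m_n}h_n(Y_j)+O(\log n)\quad\text{a.s.}$$
As $X_1$ increases, $S_n$ changes only when $X_1$ passes some $Y_j$. The change is then $a(k_j+1)-a(k_j)$, where $k_j$ is the rank of $Y_j$ with $X_1$ removed. Hence
$$g_n(x')-g_n(x)=(n-m_n)\int_x^{x'}E\{a(k_1+1)-a(k_1)\mid Y_1=y\}\,dG(y).$$
Here $n\{a(k+1)-a(k)\}=\phi'(k/n)+O(1/n)$. Also, by (13), $E\{|k_1/n-H(y)|\mid Y_1=y\}=O(n^{-1/3})$ uniformly in $y$.

So $g_n-g$ has oscillation $O(n^{-1/3})$, and it has mean zero under $F$. By (9) and the Borel–Cantelli lemma, $\sum_{i\le m_n}(g_n-g)(X_i)=O(n^{1/6}\log n)$ a.s. The same argument applies to $h_n-h$. This proves (19) for polynomials.

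For general $\phi$, use Lemma 3. Both $\bar S_n$ and $L_n$ are linear in $\phi$, so Lemma 5 and (14) give
$$\limsup|\bar S_n(\phi)-L_n(\phi)|/\beta_n\le2(C_\gamma+1)\varepsilon\quad\text{a.s.}$$
Letting $\varepsilon\to0$ proves (19). The last assertion follows from (14). □

The power of $\log n$ in (13) served only to limit the number of cells in Lemma 5. It is nevertheless the true boundary.

THEOREM 4. *Let $0<p<1$, and let $M_n\ge1$ be a nondecreasing sequence which is not $O((\log n)^\gamma)$ for any $\gamma$. Then there are continuous df's $F$ and $G$, a monotone $\phi\in\mathscr H$, and an allocation with $m_n/n\to p$ and $|m_n-pn|\le M_nn^{1/2}$, such that*
$$\limsup|S_n-ES_n|/\beta_n=\infty\quad\text{a.s.}$$

PROOF. We arrange that a short run of $X$'s makes $\bar S_n$ pass through $2^K$ different linear combinations of nearly the same counts.

Both laws are carried by $[0,2]$, where $0\le F'\le1$ and $G(x)=x-F(x)$. Start from $F'=\frac13$ on $[0,1]$ and $F'=\frac23$ on $[1,2]$. For $e\in\{0,1\}$, a *modification of type $e$* on $[x-3w,x+3w]\subset(0,1)$ keeps the values of $F$ at $x$ and $x\pm3w$, makes $F'=e$ on $[x-w,x+w]$, and interpolates linearly in between. It preserves $0\le F'\le1$. The middle interval then a.s. contains no $X$'s if $e=0$, and no $Y$'s if $e=1$.

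We proceed in stages $s=1,2,\dots$, and put $m_n=\lfloor pn\rfloor$ between stages. At stage $s$ choose an irrational $\theta\in(0,1/s)$. Take it below all previously modified intervals, and below $1/(n+1)$ for all sample sizes $n$ used so far. For a large integer $N$ put
$$K=\lceil s^24^s\log\log N\rceil,\qquad J=2^K,\qquad d=\lceil8^KN^{1/2}\rceil.$$
Since $16^K$ is bounded by a power of $\log N$, there are arbitrarily large $N$ with $Jd\le M_NN^{1/2}$ and $Jd\le N/s$. The estimates below hold as $N\to\infty$ through such values. Their constants may depend on $p$, $s$, $\theta$ and the earlier stages, but not on later modifications of $F$.

From time $N$, sample only $X$'s for $Jd$ steps. Then sample only $Y$'s until $m_n=\lfloor pn\rfloor$ again. The resulting allocation has the required properties. Let $l=N-m_N$, and for $1\le j\le J$ and $1\le k\le K$ put
$$n_j=N+jd,\qquad t_k=\theta4^{-k},\qquad x_{jk}=\frac{3t_kn_j}{n_j+l},\qquad w_k=\frac{(1-p)t_kd}{20N}.$$
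The gaps $x_{j+1,k}-x_{jk}$ lie between $(1-p)t_kd/(3N)$ and $3t_kd/N$. So the intervals $[x_{jk}-3w_k,x_{jk}+3w_k]$ lie in $(t_k,4t_k)$ and are disjoint. Let $(e_{j1},\dots,e_{jK})$, $j\le J$, enumerate $\{0,1\}^K$, and make a modification of type $e_{jk}$ on each interval. Note that
$$E\{A_{n_j}(x_{jk})+B_{n_j}(x_{jk})\}=n_jt_k.$$

Fix $j$ and $k$, and abbreviate $n=n_j$, $t=t_k$, $x=x_{jk}$, $w=w_k$. Suppose that $r_n(t)$ lies between the values of $A_n+B_n$ at $x-w$ and $x+w$. Then
$$D_n(t)=A_n(x)\ \text{ if }e_{jk}=0,\qquad D_n(t)=r_n(t)-B_n(x)\ \text{ if }e_{jk}=1.$$
By Chebyshev's inequality, the supposition fails with probability $O(Nt/(td)^2)=O(16^{-K})$. By (16), the error in either identity has $L_2$ norm $O((Nt)^{1/2})$. Its $L_1$ norm is therefore $O(4^{-K}(Nt)^{1/2})$.

Put $U_k=\bar A_N(x_{1k})$ and $V_k=\bar B_N(x_{1k})$. The differences $\bar A_n(x)-U_k$ and $\bar B_n(x)-V_k$ have variance $O(Jdt)=O(16^{-K}Nt)$. Hence
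$$E\left|\bar D_{n_j}(t_k)-(1-e_{jk})U_k+e_{jk}V_k\right|=O(4^{-K}(Nt_k)^{1/2}). \tag{20}$$

Define $\chi_s(t)=K^{-1/2}\sum_kt_k^{-1/2}1_{[t\le t_k]}$. Then $\|\chi_s\|^2=K^{-1}\sum_{k,k'}2^{-|k-k'|}\le3$. By (15) and (20),
$$E\max_j\Big|\bar S_{n_j}(\chi_s)-K^{-1/2}\sum_kt_k^{-1/2}\{(1-e_{jk})U_k-e_{jk}V_k\}\Big|=O(2^{-K}(KN)^{1/2}).$$
As $j$ varies, the largest and smallest values of the subtracted expression differ by
$$W=K^{-1/2}\sum_kt_k^{-1/2}|U_k+V_k|.$$
Each $U_k+V_k$ is a centered sum of independent indicators. Its variance lies between $Nt_k/3$ and $2Nt_k$, and tends to infinity uniformly in $k$. Its fourth moment is then at most four times its squared variance, so its $L_1$ and $L_2$ norms are comparable. Thus $EW$ and $(EW^2)^{1/2}$ both lie between absolute multiples of $(KN)^{1/2}$. By the Paley–Zygmund inequality there is an absolute $c>0$ such that, for large $N$,
$$P\left(\max_j|\bar S_{n_j}(\chi_s)|\ge c(KN)^{1/2}\right)\ge c. \tag{21}$$

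The $t_k$ are irrational. So there is a continuous, piecewise linear, nonincreasing $\phi_s$ with $0\le\phi_s\le\chi_s$ which agrees with $\chi_s$ at all the points $i/(n_j+1)$. Put $\phi=\sum_s2^{-s}\phi_s$. The sum is locally finite on $(0,1)$ and converges in $L_2$, so $\phi$ is a monotone member of $\mathscr H$.

At the times $n_j$ of stage $s$, the later summands contribute nothing to $S_{n_j}(\phi)$, by the choice of the later $\theta$'s. The earlier summands form a bounded nonincreasing function $\psi$ which does not depend on $N$. Applying (16) with $x$ chosen so that $E\{A_n(x)+B_n(x)\}=nt$ gives
$$|D_n(t)-EA_n(x)|\le1+2\sup|\bar A_n|+\sup|\bar B_n|.$$
The two suprema are submartingales in $n$, and their second moments are $O(n)$ by the inequality of [4]. Doob's inequality and (15) give $E\max_j|\bar S_{n_j}(\psi)|=O(N^{1/2})$.

Since $2^{-s}K^{1/2}\ge s(\log\log N)^{1/2}$, it follows from (21) that $N$ can be fixed so large that
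$$P\left(\max_j|\bar S_{n_j}(\phi)|\ge\tfrac12cs(N\log\log N)^{1/2}\right)\ge\tfrac12c.$$
With probability at least $c/2$ these events occur for infinitely many $s$. As $n_j\le2N$, we then have $\limsup|\bar S_n|/\beta_n=\infty$.

Finally, changing one observation changes $S_n$ by at most $\phi(1/(n+1))=O(n^{1/2})$. The lim sup is therefore a tail variable, and the zero–one law completes the proof. □

## REFERENCES

[1] BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford Univ. Press.

[2] CHERNOFF, H. and SAVAGE, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* **29** 972–994.

[3] DEMBO, A. and ZEITOUNI, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

[4] DVORETZKY, A., KIEFER, J. and WOLFOWITZ, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27** 642–669.

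[5] HÁJEK, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.* **39** 325–346.

[6] LAI, T. L. (1975). On Chernoff–Savage statistics and sequential rank tests. *Ann. Statist.* **3** 825–845.

[7] MARTON, K. (1996). A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.* **6** 556–571.

[8] MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989* 148–188. Cambridge Univ. Press.

[9] PYKE, R. and SHORACK, G. R. (1968). Weak convergence of a two-sample empirical process and a new approach to Chernoff–Savage theorems. *Ann. Math. Statist.* **39** 755–771.

[10] SEOH, M., RALESCU, S. S. and PURI, M. L. (1985). Cramér type large deviations for generalized rank statistics. *Ann. Probability* **13** 115–125.

[11] SHAO, Q.-M. (1997). Self-normalized large deviations. *Ann. Probability* **25** 285–328.

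[12] STRASSEN, V. (1964). An invariance principle for the law of the iterated logarithm. *Z. Wahrscheinlichkeitstheorie und Verw. Gebiete* **3** 211–226.

[13] WELLNER, J. A. (1977). A martingale inequality for the empirical process. *Ann. Probability* **5** 303–308.
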